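# Optimal $L^r$-bounds for martingales and submartingales

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every $r\in\,]1,\infty[$ we find the exact range of $\mathbb E|X_1+\dots+X_n|^r$ over all real or Hilbert space valued martingales whose increments have prescribed moments $\mathbb E|X_k|^r=a_k$. It is a compact interval, whose endpoints are computed in $n$ steps from a single plane curve. This extends a theorem of Mattner and Rösler from $r=1$ to all larger exponents.

For real submartingales starting at zero and $r=2$, the optimal lower bound is
$$\max_{1\le k\le n}\Bigg(\sqrt{a_k}-\sqrt{\sum_{i<k}a_i+\Big(\sum_{i>k}\sqrt{a_i}\Big)^2}\,\Bigg)_+^2 .$$
For $1<r<2$ the analogous expression equals the optimal bound on an explicit cone, and exceeds it by a factor of at most $2^{2-r}$ elsewhere. For general $r>1$ we obtain the optimal submartingale bound as the value of a semi-infinite linear program, though not in closed form.

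*AMS subject classifications:* 60G42, 60E15.
*Keywords:* martingale, submartingale, moment problem, sharp inequality.

## 1. Introduction and main results

How small and how large can the $r$th absolute moment of a martingale be, if the $r$th absolute moment of each increment is known? Mattner & Rösler (2011) settled this question, and its analogue for submartingales, for $r=1$. Theorems 1.1 to 1.3 below treat $1<r<\infty$.

We use their notation. For real random variables $X_1,\dots,X_n$, write $S_k=X_1+\dots+X_k$ and $S_0=0$. Consider the assumptions

- MG: $(S_1,\dots,S_n)$ is a martingale;
- SMG: $(S_0,\dots,S_n)$ or its negative is a submartingale.

For either assumption $\mathrm A$ and for $a\in[0,\infty[^n$, let $f_{r,\mathrm A}(a)$ and $F_{r,\mathrm A}(a)$ be the infimum and the supremum of $\mathbb E|S_n|^r$, subject to $\mathrm A$ and to $\mathbb E|X_k|^r=a_k$ for all $k$. The martingale theorem of Mattner and Rösler reads
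$$f_{1,\mathrm{MG}}(a)=\max_{1\le k\le n}\max\Big\{a_k-\sum_{i<k}a_i,\ \frac{a_k}2\Big\}.\tag{1}$$

Its extension involves two functions $L,U$ and a number $\theta$, which depend only on $r$. Let $r>1$, $r\ne2$, and $\psi(x)=|x|^{r-1}\operatorname{sgn}x$. For $u\ge0$ put
$$D(u)=\psi(1+u)+\psi(1-u),\qquad w(u)=\frac{\psi(1+u)-\psi(1-u)}{D(u)},\qquad G(u)=(r-1)w(u)-u .$$
Note that $D>0$. By Lemma 2.1, $G$ has a single turning point $u_*$, which lies in $]0,1[$. For every other $u\in\,]0,1[$ there is exactly one $v=v(u)>0$ with
$$G(v)=G(u),\qquad v\ne u.$$
Set $v(u_*)=u_*$. With $M(u,z)=\frac{1+u}2|1-z|^r+\frac{1-u}2|1+z|^r$, define a plane curve by
$$\tau(u)=\frac{|u-v(u)|^r}{M(u,u)},\qquad \eta(u)=\frac{M(u,v(u))}{M(u,u)}\qquad(0<u<1).$$

Let $I_L=\,]0,u_*]$ and $I_U=[u_*,1[$ if $r<2$, and interchange these intervals if $r>2$. By Lemma 2.3, $\tau$ maps each of them bijectively onto $[0,\infty[$. So for $a>0$ we may define
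$$L(a\tau(u),a)=a\eta(u)\quad(u\in I_L),\qquad U(a\tau(u),a)=a\eta(u)\quad(u\in I_U).$$
We also put $L(m,0)=U(m,0)=m$. Finally, let $\theta=\tau(u_\circ)$, where $u_\circ$ is the unique solution of $w(v(u))=u$ in $I_L$. For $r=2$, let $L(m,a)=U(m,a)=m+a$ and $\theta=0$.

**Theorem 1.1 (Martingales).** *Let $1<r<\infty$ and $a\in[0,\infty[^n$. Put $\underline m_0=\overline m_0=0$ and*
$$\underline m_k=L\big(\operatorname{med}\{\underline m_{k-1},\,\theta a_k,\,\overline m_{k-1}\},\,a_k\big),\qquad \overline m_k=U(\overline m_{k-1},a_k),\tag{2}$$
*where $\operatorname{med}$ is the median of three numbers. Under MG and $\mathbb E|X_k|^r=a_k$ for all $k$, the set of possible values of $\mathbb E|S_n|^r$ is exactly $[\underline m_n,\overline m_n]$. Thus*
$$f_{r,\mathrm{MG}}(a)=\underline m_n,\qquad F_{r,\mathrm{MG}}(a)=\overline m_n,$$
*and both bounds are attained. The same holds for martingales in any nonzero separable real Hilbert space.*

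For submartingales, Minkowski's inequality and constant increments give $F_{r,\mathrm{SMG}}(a)=(\sum_k a_k^{1/r})^r$, so only the lower bound is at issue. Put
$$b_k=\sum_{i<k}a_i+\Big(\sum_{i>k}a_i^{1/r}\Big)^r,\qquad g_r(a)=\max_{1\le k\le n}\big(a_k^{1/r}-b_k^{1/r}\big)_+^r,\qquad K_r=\sup_{x\ge0}\frac{x^r+rx}{(1+x)^r}.$$

**Theorem 1.2 (Submartingales, explicit bounds).** *Let $a\in[0,\infty[^n$. For every $r>1$ we have $f_{r,\mathrm{SMG}}(a)\le g_r(a)$. If $1<r\le2$, then $1\le K_r\le2^{2-r}$, $f_{r,\mathrm{SMG}}(a)\ge g_r(a)/K_r$, and*
$$f_{r,\mathrm{SMG}}(a)=g_r(a)\qquad\text{whenever}\qquad g_r(a)\le K_r^{-r/(r-1)}\max_k a_k .$$
*In particular, $f_{2,\mathrm{SMG}}=g_2$ everywhere.*

In the remaining cases we have only a variational formula. Call $c\in\mathbb R^n$ *admissible* if there are functions $V_k(s)=\lambda_ks_+^r+\mu_ks_-^r$, $1\le k\le n$, with real coefficients, and numbers $\beta_k(\pm1)\ge0$, $2\le k\le n$, such that $\lambda_n=\mu_n=1$, $c_1\le\min\{\lambda_1,\mu_1\}$, and
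$$V_k(s+x)\ge V_{k-1}(s)+\beta_k(s)x+c_k|x|^r\qquad(2\le k\le n,\ s=\pm1,\ x\in\mathbb R).\tag{3}$$
These conditions are linear in $5n-4$ real unknowns.

**Theorem 1.3 (Submartingales, all exponents).** *For $1<r<\infty$ and $a\in\,]0,\infty[^n$,*
$$f_{r,\mathrm{SMG}}(a)=\max\Big\{\sum_{k=1}^nc_ka_k:\ c\text{ admissible}\Big\}.$$

Positivity of $a$ is no loss here, since deleting zero coordinates changes neither $f_{r,\mathrm{SMG}}$ nor $g_r$. Section 2 solves the underlying one-step problem, and Section 3 contains the proofs of the theorems. We first add some remarks and compare with earlier work.

If we insert $L(m,a)=\max\{m,a-m\}$, $U(m,a)=m+a$ and $\theta=\frac12$ into (2), we obtain
$$\underline m_k=\max\Big\{\underline m_{k-1},\ \frac{a_k}2,\ a_k-\sum_{i<k}a_i\Big\}.$$
So (1) is the case $r=1$ of the same recursion. The submartingale bound, in contrast, is discontinuous at $r=1$. Mattner and Rösler's formula gives $f_{1,\mathrm{SMG}}(1,1)=\frac12$, whereas $f_{r,\mathrm{SMG}}(1,1)=0$ for all $r>1$.

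Among the exponents $r>1$, the identity $f_{r,\mathrm{SMG}}=g_r$ holds for all $n$ and $a$ only if $r=2$. Indeed, let $r\ne2$ and take $N$ constant increments $\theta^{1/r}/N$. By Lemma 2.4 we can append a centred increment with $a_{N+1}=1$ and $\mathbb E|S_{N+1}|^r=L(\theta,1)$. This value is less than $1$ by Lemma 2.3, while $g_r(a)\to1$ as $N\to\infty$.

The earlier martingale bounds for $r\notin\{1,2\}$ known to us optimize a constant in an expression of prescribed form.

- For $1<r\le2$, Pinelis (2010) sharpened the inequality of von Bahr & Esseen (1965) by finding the best $C$ in $\mathbb E|S_n|^r\le a_1+C\sum_{k\ge2}a_k$.
- The quantity $\big(a_1^{2/r}+(r-1)\sum_{k\ge2}a_k^{2/r}\big)^{r/2}$ is an upper bound for $r\ge2$, by Rio (2009), and a lower bound for $1<r\le2$, by Ricard & Xu (2016).
- The best $C$ in $\mathbb E|X_2|^r\le C\,\mathbb E|S_2|^r$ is known from Franchetti (1990), Pinelis (2011) and Shargorodsky & Sharia (2020). In our notation it is $1/L(\theta,1)$, so it corresponds to one point of the curve $(\tau,\eta)$.

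Theorem 1.1 is optimal at each individual $a$. For $r\ne2$, inequality (5) below shows that $L(\cdot,1)$ is strictly convex and $U(\cdot,1)$ strictly concave. Hence already for $n=2$ a linear bound is exact for at most one positive ratio $a_1/a_2$. As an example, for $r=4$ we have $G(u)=8u/(1+3u^2)$ and $v(u)=1/(3u)$. Taking $u=\frac13$ gives $F_{4,\mathrm{MG}}(1,6)=27$, whereas Minkowski's bound exceeds $43$ and Rio's exceeds $69$.

Our general tools are not new. Solving a moment problem by a touching pointwise inequality is classical, see Kemperman (1968). Cox & Kemperman (1983) applied this technique step by step to martingales, in order to compare $\mathbb E|S_n|^r$ with $\sum_k\mathbb E|X_k|^r$. We have not had the text of their paper at hand, and claim no priority for the one-step problem by itself. The value functions behind Theorem 1.3 belong to Burkholder's method, see Osękowski (2012). The use of product martingales and of the convexity of the optimal bound comes from Mattner & Rösler (2011). The induction over intervals in Section 3 parallels Mattner (2008).

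## 2. Auxiliary facts on a moment problem

Throughout this section, $r>1$ and $r\ne2$.

**Lemma 2.1.** *There is $u_*\in\,]0,1[$ such that $G/(r-2)$ increases strictly from $0$ on $[0,u_*]$ and decreases strictly to $0$ on $[u_*,\infty[$.*

*Proof.* Let $\rho=r-1$. For $t>0$ we have $w(\tanh t)=\tanh\rho t$ and $w(\coth t)=\coth\rho t$. Hence
$$G'(\tanh t)=\Big(\frac{\rho\cosh t}{\cosh\rho t}\Big)^2-1,\qquad G'(\coth t)=\Big(\frac{\rho\sinh t}{\sinh\rho t}\Big)^2-1 .$$
If $\rho>1$, the first expression decreases strictly from $\rho^2-1>0$ to $-1$, and the second is negative. If $\rho<1$, the first increases strictly from $\rho^2-1<0$ to $\infty$, and the second is positive. Finally, $G$ is continuous, $G(0)=0$, and $G(\coth t)=\rho\coth\rho t-\coth t\to0$ as $t\downarrow0$. ∎

It follows that $v$ is well defined and continuous, that $u$ and $v(u)$ lie on opposite sides of $u_*$, and that $v(u)\to\infty$ as $u\downarrow0$. The next lemma explains the equation $G(v)=G(u)$: it is the condition for a double tangent.

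**Lemma 2.2.** *Let $u\in\,]0,1[\,\setminus\{u_*\}$ and $v=v(u)$. Put $\sigma_u=1$ if $u\in I_L$, $\sigma_u=-1$ if $u\in I_U$, and*
$$A_u=\frac{D(v)\,(u-w(v))}{2\psi(u-v)},\qquad B_u=\frac{D(v)}{D(u)} .$$
*There is $C_u\in\mathbb R$ such that*
$$\sigma_u\big(|1+x|^r-A_u-B_u|x|^r-C_ux\big)\ge0\qquad(x\in\mathbb R),\tag{4}$$
*with equality exactly at the two points $x=(\pm1-u)/(u-v)$.*

*Proof.* For $y>0$, the function $h_y(z)=|z-y|^r/D(y)$ satisfies $rh_y(z)=(z-y)h_y'(z)$, and
$$h_y'(\pm1)=\frac r2\big(\pm1-w(y)\big),\qquad h_y(\pm1)=\frac12\big(1+yw(y)\mp(y+w(y))\big).$$
Put $R(z)=h_v(z)-h_u(z)-\alpha-\beta z$, where
$$2\alpha=vw(v)-uw(u),\qquad 2\beta=u-v+w(u)-w(v).$$
Then $R(\pm1)=0$. The equation $G(u)=G(v)$ gives $2\beta=r(w(u)-w(v))$, so also $R'(\pm1)=0$.

The function $R'$ is continuous. For $z\notin\{u,v\}$, the sign of $R''(z)$ is that of $|z-v|^{r-2}-B_u|z-u|^{r-2}$, and hence that of the nonzero polynomial
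$$(r-2)\big((z-v)^2-B_u^{2/(r-2)}(z-u)^2\big).$$
So $\mathbb R$ is a union of at most three non-overlapping closed intervals on each of which $R'$ is strictly monotone. Now $R'$ vanishes at $-1$, at $1$, and by Rolle's theorem at a point in between. These must be its only zeros, and each is interior to one of the intervals. Thus $R'$ changes sign at each of them, and so $R$ has one strict sign on all of $\mathbb R\setminus\{-1,1\}$.

We have $R(z)/z^r\to1/D(v)-1/D(u)$ as $z\to\infty$. For $0<y\ne1$, the derivative $D'(y)=(r-1)\big((1+y)^{r-2}-|1-y|^{r-2}\big)$ has the sign of $r-2$. So the sign of $R$ is that of $(r-2)(u-v)$, which is $\sigma_u$.

To obtain (4), substitute $z=u+(u-v)x$, multiply by $D(v)/|u-v|^r$, and use $2(\alpha+\beta u)=(u-v)(u-w(v))$. ∎

For $u\ne u_*$, let $Z_u$ take the values $(\pm1-u)/(u-v(u))$ with probabilities $(1\pm u)/2$. Then
$$\mathbb EZ_u=0,\qquad \mathbb E|Z_u|^r=\frac1{\tau(u)},\qquad \mathbb E|1+Z_u|^r=\frac{\eta(u)}{\tau(u)} .$$
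Inserting $Z_{u'}$ into (4) yields
$$\sigma_u\big(\eta(u')-A_u\tau(u')-B_u\big)\ge0\qquad\big(u,u'\in\,]0,1[\,\setminus\{u_*\}\big),\tag{5}$$
*with equality if and only if $u'=u$.* Indeed, equality forces the centred variables $Z_{u'}$ and $Z_u$ to take the same two values. They then have the same law, and comparing the larger of the two probabilities gives $u'=u$.

**Lemma 2.3.** *The map $\tau$ is a homeomorphism from each of $I_L$ and $I_U$ onto $[0,\infty[$. The equation $w(v(u))=u$ has exactly one solution $u_\circ\in I_L$, and we have $\theta>0$ and $L(\theta,1)<1$. For each $a\ge0$, the functions $L(\cdot,a)\le U(\cdot,a)$ are continuous on $[0,\infty[$. The first is convex and minimal at $\theta a$, and the second is nondecreasing.*

*Proof.* The function $\tau$ is continuous and vanishes only at $u_*$. It tends to $\infty$ as $u\downarrow0$, because $v(u)\to\infty$. It also does so as $u\uparrow1$, because $M(u,u)\to0$ and $v(u)<u_*$. If two distinct points $u,u'$ of $I_L$, or of $I_U$, had $\tau(u)=\tau(u')$, then (5) would give both $\eta(u)<\eta(u')$ and $\eta(u')<\eta(u)$. This proves the first assertion, and the continuity of $L$ and $U$ in their first argument.

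For $m,a>0$, (5) gives $L(m,a)\le U(m,a)$ and
$$L(m,a)=\max_{u\in I_L\setminus\{u_*\}}(A_um+B_ua),\qquad U(m,a)=\min_{u\in I_U\setminus\{u_*\}}(A_um+B_ua).\tag{6}$$
Also $L(0,a)=U(0,a)=a$. So $L(\cdot,a)$ is convex. The function $U(\cdot,a)$ is concave and nonnegative on $[0,\infty[$, hence nondecreasing. The case $a=0$ is trivial.

Now consider $u-w(v(u))$, using the formulas for $w$ in the proof of Lemma 2.1. If $r<2$, it is positive at $u_*$, and negative once $u$ is so small that $v(u)>1$. If $r>2$, it is negative at $u_*$ and positive for $w(u_*)<u<1$. So it has a zero $u_\circ\in I_L$, and $u_*$ is not a zero.

At any such zero $A_{u_\circ}=0$. By (5), $\tau(u_\circ)$ is then the only minimizer of $L(\cdot,1)$ on $]0,\infty[$. This proves uniqueness, and convexity gives $L(\theta,1)<L(0,1)=1$. By homogeneity, $L(\cdot,a)$ is minimal at $\theta a$. ∎

**Lemma 2.4.** *(a) Let $S,X$ be random vectors in a separable real Hilbert space, with $\mathbb E|S|^r=m<\infty$, $\mathbb E|X|^r=a<\infty$ and $\mathbb E(X\mid S)=0$. Then*
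$$L(m,a)\le\mathbb E|S+X|^r\le U(m,a).$$

*(b) If $m>0$, $a\ge0$ and $m'\in[L(m,a),U(m,a)]$, then there is a centred real random variable $Z$ with $m\,\mathbb E|Z|^r=a$ and $m\,\mathbb E|1+Z|^r=m'$.*

*Proof.* (a) We may assume $m,a>0$. Fix $u\ne u_*$ and a unit vector $e$. We claim that
$$Q(x):=\sigma_u\big(|e+x|^r-A_u-B_u|x|^r-C_u\langle e,x\rangle\big)\ge0$$
for all vectors $x$.

If $\sigma_u(r-2)<0$, restrict $Q$ to a sphere $|x|=d$. There $|e+x|^r=(1+2t+d^2)^{r/2}$ with $t=\langle e,x\rangle$, so $Q$ is a concave function of $t\in[-d,d]$.

If $\sigma_u(r-2)>0$, restrict $Q$ to a sphere $|e+x|=d$. There $|x|^r=(1-2t+d^2)^{r/2}$ with $t=\langle e,e+x\rangle$. Since $B_u>0$, $Q$ is again a concave function of $t\in[-d,d]$.

In both cases the endpoints $t=\pm d$ correspond to multiples of $e$, where $Q\ge0$ by (4). This proves the claim. By scaling, and by continuity at $s=0$,
$$\sigma_u\big(|s+x|^r-A_u|s|^r-B_u|x|^r-C_u\langle|s|^{r-2}s,x\rangle\big)\ge0$$
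for all vectors $s,x$. For $(s,x)=(S,X)$, the inner product is integrable by Hölder's inequality and has mean zero. Taking expectations and using (6) proves (a).

(b) If $a=0$, take $Z=0$. Otherwise choose $u\in I_L$ and $u'\in I_U$ with $\tau(u)=\tau(u')=m/a$. Then $Z_u$ and $Z_{u'}$ give the two endpoints, and mixtures of their laws give all values in between. ∎

## 3. Proofs of the main results

*Proof of Theorem 1.1.* For $r=2$ the result follows from the orthogonality of the increments, so let $r\ne2$. Fix the Hilbert space, which may be $\mathbb R$. Let $J_k$ be the set of values of $\mathbb E|S_k|^r$ for martingales of length $k$ with increment moments $a_1,\dots,a_k$. Then $J_1=\{a_1\}=[\underline m_1,\overline m_1]$. For $k\ge2$ we claim that
$$J_k=\bigcup_{m\in J_{k-1}}[L(m,a_k),U(m,a_k)].\tag{7}$$

The inclusion $\subset$ is Lemma 2.4(a). Conversely, take a martingale realizing $m\in J_{k-1}$, and let $m'\in[L(m,a_k),U(m,a_k)]$. If $m>0$, take $Z$ from Lemma 2.4(b), independent of this martingale, and put $X_k=ZS_{k-1}$. The extended process is a martingale with $\mathbb E|X_k|^r=a_k$ and $\mathbb E|S_k|^r=m'$. If $m=0$, then $m'=a_k$, and any independent symmetric $X_k$ of norm $a_k^{1/r}$ will do. This proves (7).

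Suppose that $J_{k-1}=[\underline m_{k-1},\overline m_{k-1}]$. By (7), $J_k$ is the image of $J_{k-1}\times[0,1]$ under the continuous map $(m,t)\mapsto(1-t)L(m,a_k)+tU(m,a_k)$. Hence
$$J_k=\Big[\min_{m\in J_{k-1}}L(m,a_k),\ \max_{m\in J_{k-1}}U(m,a_k)\Big].$$
By Lemma 2.3, the minimum is attained at the point of $J_{k-1}$ nearest to $\theta a_k$, and the maximum at $\overline m_{k-1}$. This is (2). ∎

From now on $f=f_{r,\mathrm{SMG}}$. By a change of sign it suffices to consider submartingales. We prove Theorem 1.3 first, as it is used for Theorem 1.2.

*Proof of Theorem 1.3.* Let $c$ be admissible. Put $\beta_k(s)=|s|^{r-1}\beta_k(\operatorname{sgn}s)$ for $s\neq0$, and $\beta_k(0)=0$. By scaling and continuity, (3) then holds for all $s\in\mathbb R$. For a submartingale with increment moments $a$ we have $\mathbb E\,\beta_k(S_{k-1})X_k\ge0$. Therefore
$$\mathbb E|S_n|^r\ge\mathbb EV_1(X_1)+\sum_{k\ge2}c_ka_k\ge c\cdot a .$$

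For the converse, note that $f$ is finite and positively homogeneous on $[0,\infty[^n$. It is also convex, since choosing between two submartingales by an independent coin toss gives a submartingale. Let $c$ be a subgradient of $f$ at the interior point $a$. By homogeneity, $c\cdot a=f(a)$, and $c\cdot a'\le f(a')$ for all $a'\in[0,\infty[^n$. We show that $c$ is admissible.

For $0\le k\le n$ put
$$V_k(s)=\inf\ \mathbb E\Big(\Big|s+\sum_{i>k}X_i\Big|^r-\sum_{i>k}c_i|X_i|^r\Big).$$
The infimum is over $X_{k+1},\dots,X_n$ that take finitely many values and satisfy $\mathbb E(X_i\mid X_{k+1},\dots,X_{i-1})\ge0$ for $i>k$. Then $V_k(s)\le|s|^r=V_n(s)$, and $V_0(0)=0$ by the choice of $c$. If $X$ takes finitely many values and $\mathbb EX\ge0$, then choosing a continuation separately for each value of $X$ gives
$$V_{k-1}(s)\le\mathbb E\big(V_k(s+X)-c_k|X|^r\big),\tag{8}$$
where $-\infty$ is allowed for the moment.

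Taking $X=0$ shows $V_{k-1}\le V_k$. Taking $k=1$, $s=0$ and symmetric two-point laws shows $V_1>-\infty$. So $V_1,\dots,V_n$ are finite. They satisfy $V_k(ts)=t^rV_k(s)$ for $t>0$, and hence have the required form.

Now let $k\ge2$ and $s=\pm1$, or let $k=1$ and $s=0$. Put
$$\varphi(x)=V_k(s+x)-c_k|x|^r-V_{k-1}(s).$$
For constant $X$, (8) gives $\varphi\ge0$ on $[0,\infty[$. For centred two-point laws it gives $\varphi(y)/y\le\varphi(x)/x$ whenever $y<0<x$. Thus $\beta=\inf_{x>0}\varphi(x)/x$ is nonnegative and satisfies $\varphi(x)\ge\beta x$ on $\mathbb R$. For $k\ge2$ this is (3). For $k=1$ we have $\varphi(x)=O(|x|^r)$ with $r>1$, so $\beta=0$. Then $\varphi(\pm1)\ge0$ says that $c_1\le\min\{\lambda_1,\mu_1\}$. ∎

*Proof of Theorem 1.2.* We proceed in three steps.

**Step 1:** *$f\le g_r$ for every $r>1$.*

We may assume that $n\ge2$ and that all $a_i>0$. Choose an admissible $c$ with $f(a)=c\cdot a$. If no coordinate of $c$ is positive, there is nothing to prove. So fix $k$ with $c_k>0$.

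Recall that (3) extends to all real $s$. Taking $s=0$ and $x=-1$ gives $c_j\le\mu_j$ for $j\ge2$, and for $j=1$ this holds by definition. Moreover,
$$V_{j-1}(s)\le V_j(s+x)-c_jx^r\qquad(j\ge2,\ s\in\mathbb R,\ x\ge0).\tag{9}$$
In particular $V_1\le\dots\le V_n=|\cdot|^r$.

Let $y\ge0$ and $\delta=y^r-c_k(1+y)^r$. For $i<k$,
$$c_i\le V_{k-1}(-1)\le V_k(y)-c_k(1+y)^r\le\delta .$$
Next put $\omega=\sum_{i>k}a_i^{1/r}$. Applying (9) with $x=a_j^{1/r}$ for $j=k+1,\dots,n$ gives
$$c_k(1+y)^r\omega^r\le V_k\big(-(1+y)\omega\big)\le y^r\omega^r-\sum_{i>k}c_ia_i,$$
that is, $\sum_{i>k}c_ia_i\le\delta\omega^r$. Altogether,
$$f(a)\le c_ka_k+\delta b_k=y^rb_k+c_k\big(a_k-(1+y)^rb_k\big).$$
The choice $y=\big((a_k/b_k)^{1/r}-1\big)_+$ yields $f(a)\le(a_k^{1/r}-b_k^{1/r})_+^r\le g_r(a)$.

**Step 2:** *Let $1<r\le2$ and $0<t<1$, and put $\gamma=t^{r-1}$ and $\kappa=(t/(1-t))^{r-1}$. If $\gamma K_r\le1$, then $f(a)\ge\gamma a_k-\kappa b_k$ for every $k$.*

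We have $\gamma\le\kappa$, and by convexity
$$\gamma(p+q)^r\le p^r+\kappa q^r\qquad(p,q\ge0).\tag{10}$$
Take a submartingale with increment moments $a$. We treat in turn the times before, at, and after $k$.

Since $|s_-^{r-1}-z_-^{r-1}|\le|s-z|^{r-1}$, integration gives $(s+x)_-^r\le s_-^r-rs_-^{r-1}x+|x|^r$. Hence
$$\mathbb E(S_{k-1})_-^r\le\sum_{i<k}a_i.\tag{11}$$

Next put $W(s)=s_+^r+\gamma s_-^r$. We claim that
$$\gamma\big(|x|^r+rs_+^{r-1}x\big)\le W(s+x)+\kappa s_-^r\qquad(s,x\in\mathbb R).$$
For $s\le0\le s+x$ this is (10). For $s\le0$ and $s+x<0$ it follows from $|x|\le\max\{|s|,|s+x|\}$ and $\gamma\le\kappa$. For $s>0$ we may scale to $s=1$, and three cases remain:

- If $x\ge0$, use $\gamma K_r\le1$.
- If $-1\le x<0$, the left side is negative.
- If $x<-1$, use $|x|^r-(|x|-1)^r\le r|x|^{r-1}\le r|x|$.

Inserting $(S_{k-1},X_k)$ into the claim, we obtain
$$\gamma a_k\le\mathbb EW(S_k)+\kappa\,\mathbb E(S_{k-1})_-^r.\tag{12}$$

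Finally, on $\{S_k\ge0\}$ the submartingale property and Jensen's inequality give $W(S_k)\le\mathbb E(|S_n|^r\mid S_k)$. On $\{S_k<0\}$, (10) gives $W(S_k)\le|S_n|^r+\kappa|S_n-S_k|^r$. By Minkowski's inequality,
$$\mathbb EW(S_k)\le\mathbb E|S_n|^r+\kappa\Big(\sum_{i>k}a_i^{1/r}\Big)^r.\tag{13}$$
Inequalities (11) to (13) together prove Step 2.

**Step 3:** *Conclusion for $1<r\le2$.*

Letting $x\to\infty$ shows $K_r\ge1$. The function $\psi$ is Hölder continuous with exponent $r-1$ and constant $2^{2-r}$. Expanding $|\cdot|^r$ at $-1$ therefore gives
$$x^r\le1-r(1+x)+2^{2-r}(1+x)^r\qquad(x\ge0),$$
so $K_r\le2^{2-r}$.

We may assume $g_r(a)>0$. Let $k$ attain the maximum defining $g_r(a)$. Then $a_k>b_k\ge a_i$ for $i\ne k$, so $a_k=\max_ia_i$. With $t_0=1-(b_k/a_k)^{1/r}\in\,]0,1]$ we have $g_r(a)=t_0^ra_k$. For $0<t<\min\{t_0,K_r^{-1/(r-1)}\}$, Step 2 gives
$$f(a)\ge t^{r-1}a_k\Big(1-\frac{(1-t_0)^r}{(1-t)^{r-1}}\Big)\ge t^{r-1}t_0\,a_k .$$
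Consequently
$$f(a)\ge t_0\,a_k\min\{t_0^{r-1},\,1/K_r\}.$$
The right side is always at least $g_r(a)/K_r$. It equals $g_r(a)$ if $t_0^{r-1}\le1/K_r$, that is, if $g_r(a)\le K_r^{-r/(r-1)}a_k$. Together with Step 1 and $K_2=1$, this proves the theorem. ∎
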